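# Model function methods with an asymptotically optimal number of solves for heuristic parameter choice in linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many Tikhonov problems must be solved to carry out a heuristic parameter choice rule for a linear inverse problem in Hilbert space. We count exact solves, made by deterministic methods with no other access to the operator. The task is to optimize the rule globally, to relative accuracy $\varepsilon$, on a parameter interval with endpoint ratio $\kappa\ge2$. For the quasi-optimality, Hanke–Raus and L-curve rules and four others, the worst-case number of solves over all bounded operators is
$$\pi^{-2}\mu(\kappa)\big(\ln(1/\varepsilon)+O(\ln\ln(1/\varepsilon))\big),$$
where $\mu(\kappa)$ is explicit and lies between $\frac12\ln\kappa$ and $\frac12\ln16\kappa$. A multipoint version of the model function of Xie and Zou attains this number. We also give a globally convergent adaptive algorithm. For five of the rules, including quasi-optimality and Hanke–Raus, it is nearly optimal on every individual problem: its cost is within a factor $O(\ln(2+\ln\kappa)+\ln\ln(1/\varepsilon))$ of what any correct method needs for the problems with the same minimal cost functional.

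## 1. Introduction

Each trial value of the parameter in Tikhonov regularization costs one solve of a regularized least squares problem, and these solves usually dominate the computation. The model function approach of Ito and Kunisch [13] and Kunisch and Zou [16] saves solves by fitting a simple rational function to the minimal cost functional $F(\beta)$. Xie and Zou [23] found an improved model and a globally convergent iteration for the Morozov principles. They named the extension to other parameter choice principles as a topic for future research.

The extension matters most when the noise level is unknown. One then uses heuristic rules, such as quasi-optimality, the Hanke–Raus rule or the L-curve [7, 9, 11, 22]. Morozov's equation is monotone, but these rules ask for the global minimizer of a function that can have many local minima [21]. A reliable method must therefore exclude minima at parameters for which it has solved nothing.

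Lu and Mathé [17] developed model function iterations for two heuristic rules. The work closest to ours is that of Ito and Takeuchi [14]. They proposed multipoint Padé models of $F$ for general principles, and observed numerically that rules involving higher derivatives need more interpolation data. Rational interpolation at Zolotarev points and reduced bases for one-parameter problems are known to converge exponentially [3, 6, 18], and Lanczos methods can enclose the curvature of the L-curve [5]. To our knowledge, no lower bound on the number of solves has been proved for any of these rules, and no method has been shown to be optimal.

We settle the question for deterministic methods that reach the operator only through exact solves. There are three main results.

First, a single model function reproduces all the quantities used by these rules, with a relative error bound that is independent of the operator and the data. This gives a non-adaptive algorithm that needs about
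$$\frac{1}{2\pi^2}\,\ln(16\kappa)\,\ln\frac1\varepsilon$$
solves for large $\kappa$ and small $\varepsilon$ (theorem 4.1). For each rule in table 1, no method has a smaller leading term in the worst case over all bounded operators, even if it chooses its parameters and right-hand sides adaptively (theorem 5.2).

Second, an adaptive algorithm always returns a certified approximate global minimizer. If the minimum is nondegenerate and the logarithm of the minimized function grows at least linearly away from it on the scale $\ln\beta$, the cost is doubly logarithmic in both $\kappa$ and $1/\varepsilon$ (theorem 4.3 and corollary 4.4).

Third, for the first five rules in table 1, the adaptive algorithm is optimal up to a doubly logarithmic factor for each individual $F$ (theorem 5.3). This needs no assumption on the spectrum, the solution or the noise, and the competing method may have been designed for that particular $F$.

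## 2. Output least squares formulation and parameter choice rules

Let $T:X\to Y$ be a bounded linear operator between real Hilbert spaces, and let $z\in Y$ be the noisy data, with $T^*z\ne0$. We write $f(\beta)$ for the minimizer and $F(\beta)$ for the minimum of
$$J_\beta(f)=\tfrac12\|Tf-z\|^2+\tfrac\beta2\|f\|^2. \tag{2.1}$$
Let $\nu$ be the spectral measure of $TT^*$ at $z$. It is finite, has bounded support in $[0,\infty)$, and is not concentrated at $0$. For integers $j,k\ge0$ we define the positive *moments*
$$M_{jk}(\beta)=\int\frac{\lambda^j\beta^k}{(\lambda+\beta)^{j+k}}\,d\nu(\lambda). \tag{2.2}$$
For example, $2F=M_{01}$, $\|Tf-z\|^2=M_{02}$ and $\beta\|f\|^2=M_{11}$. By Stieltjes inversion, $F$ and $\nu$ determine each other. We use the variable $t=\ln\beta$ throughout. Differentiating (2.2) gives
$$-j\le \frac{d}{dt}\ln M_{jk}\le k. \tag{2.3}$$

The parameter is sought in an interval $[a,b]\subset(0,\infty)$. We set
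$$\kappa=b/a\ge2,\qquad L=\ln\kappa,\qquad I=[\ln a,\ln b],\qquad 0<\varepsilon\le1/20 .$$

### The rules

A *rule* prescribes the minimization over $I$ of a function
$$\Psi(t)=\Psi_\nu(t)=\Phi(t,\mathbf x(t)),\qquad \mathbf x(t)=\big(\ln M_{jk}(e^t)\big)_{(j,k)\in S}. \tag{2.4}$$
Here $S$ is a set of pairs with $1\le j+k\le r$, and $\Phi$ has Lipschitz constant $\Lambda\ge1$ in the maximum norm. By (2.3), $\Psi$ has Lipschitz constant $r\Lambda$. We put
$$D(t)=\Psi(t)-\min_I\Psi$$
and call $t\in I$ an *$\varepsilon$-minimizer* if $D(t)\le\varepsilon$. This means that $e^\Psi$ is within a factor $e^\varepsilon$ of its global minimum. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the rule.

A rule is *regular* if $\Psi(t)=\Phi_0\big((\ln(M_{jk}/\beta^s))_{(j,k)\in S}\big)$ for some exponent $s$, and the following conditions hold.

(i) $k\ge1$ and $-j<s<k$ for all $(j,k)\in S$.

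(ii) The polynomials $(1-x)^jx^k$, $(j,k)\in S$, are linearly independent.

(iii) $\Phi_0$ is continuously differentiable, with nonzero gradient, near the point $\mathbf x^0$ with coordinates $\ln\int_0^\infty\lambda^{j+s-1}(1+\lambda)^{-j-k}d\lambda$.

A *one-moment rule* is a regular rule of the form $\Psi=\ln(M_{jk}/\beta^s)$. For such a function, the inequalities $-j<s<k$ exclude only the cases in which (2.3) makes it monotone.

**Table 1.** Regular rules ($\gamma>0$). The first five are one-moment rules.

| Rule | Function $e^\Psi$ | $s$ |
|---|---|---|
| Quasi-optimality [7] | $\lVert\beta f'(\beta)\rVert^2=M_{13}/\beta$ | $1$ |
| Hanke–Raus [9] | $M_{03}/\beta$ | $1$ |
| Heuristic discrepancy [7, 9] | $M_{02}/\beta$ | $1$ |
| Simplified L-curve [15] | $M_{12}/\beta$ | $1$ |
| Ito–Takeuchi [14] | $M_{01}/\beta^{1/(1+\gamma)}$ | $1/(1+\gamma)$ |
| Regińska [22] | $M_{02}^\gamma M_{11}/\beta$ | $1/(1+\gamma)$ |
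| L-curve corner [11] | $1/(1+\chi)$ | $1/2$ |

In the last row, $\chi$ is the signed curvature of the curve $(\ln\|Tf-z\|^2,\ln\|f\|^2)$:
$$\chi=\frac{M_{02}^2M_{11}^2}{2M_{12}(M_{02}^2+M_{11}^2)^{3/2}}-\frac{M_{02}M_{11}(M_{02}+M_{11})}{(M_{02}^2+M_{11}^2)^{3/2}} .$$
Both fractions have bounded logarithmic derivatives with respect to $\mathbf x$, and the second is at most $1/\sqrt2$. Hence $-\ln(1+\chi)$ is Lipschitz in $\mathbf x$. The rule is regular because $\chi$ is homogeneous of degree zero and $\partial\chi/\partial M_{12}\neq0$.

### Counting solves

In one *solve*, a method chooses $\beta>0$ and $y\in Y$, and receives $f=(T^*T+\beta)^{-1}T^*y$ together with $Tf$. A *method* is a deterministic procedure that knows $z,a,b,\varepsilon$ and the rule, and has no other access to $T$. All other operations are free, and arithmetic is exact. A method is *correct* if it returns an $\varepsilon$-minimizer for every problem $(T,z)$. Our algorithms work in any Hilbert spaces. For the lower bounds we take $X=Y=\ell^2$.

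## 3. The model function for $F(\beta)$

Let $\beta_1,\dots,\beta_N>0$ be a list of *nodes*, with repetitions allowed. Put $q(\lambda)=\prod_i(\lambda+\beta_i)$, $H=T^*T$, and
$$V=\{P(H)q(H)^{-1}T^*z:\deg P<N\}.$$
By partial fractions, $N$ solves give a spanning set of $V$. The first solve at each node has data $z$, and each repeated solve has the preceding residual as its data. Our model function is
$$m(\beta)=\min_{f\in V}J_\beta(f). \tag{3.1}$$
For $N=1$ and $f_1=f(\beta_1)$ it equals
$$\frac12\|z\|^2-\frac{(\|Tf_1\|^2+\beta_1\|f_1\|^2)^2}{2(\|Tf_1\|^2+\beta\|f_1\|^2)},$$
which is exactly the model (3.16), (3.18) of [23].

Let $\Pi$ be the orthogonal projection onto $V$. Then $m$ is the minimal cost functional of the problem $(T\Pi,z)$. We denote the spectral measure, moments and rule function of this problem by $\nu_V$, $M^V_{jk}$ and $\Psi_V$. They are obtained from an eigenvalue problem of order at most $N$, without further solves. Let
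$$\mathcal R=\{P/q^2:\deg P\le2N\}.$$
The first lemma is the standard exactness property of rational Gauss–Radau quadrature.

**Lemma 3.1.** *For every $R\in\mathcal R$, we have $\int R\,d\nu_V=\int R\,d\nu$.*

**Proof.** Put $g=q(H)^{-1}T^*z$ and $H_V=\Pi H\Pi$. By induction on the degree, $P(H)g=P(H_V)g$ for $\deg P<N$, and $\Pi P(H)g=P(H_V)g$ for $\deg P\le N$. Hence $\Pi T^*z=q(H_V)g$, and $(P(H)g,g)=(P(H_V)g,g)$ for $\deg P<2N$. Thus $\lambda P/q^2$ has the same integral for both measures. Both also have mass $\|z\|^2$. These functions and the constants span $\mathcal R$. □

### Relative errors of the moments

A moment can be arbitrarily small compared with $F$, so an error bound for $F$ and its derivatives is not enough. We use positivity instead.

Suppose that $u\in\mathcal R$ vanishes to order at least $r$ at $\lambda=-\beta$, and that $0<u_-\le u\le u_+$ on $[0,\infty)$. For $j+k\le r$, the product of $u$ with the integrand of (2.2) belongs to $\mathcal R$. Lemma 3.1 therefore gives
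$$|\ln M_{jk}^V(\beta)-\ln M_{jk}(\beta)|\le\ln(u_+/u_-). \tag{3.2}$$

To construct $u$, we use *Blaschke products* of degree $n$ with real zeros $t_i$:
$$B(t)=\prod_{i=1}^n\tanh\frac{t-t_i}4=\prod_{i=1}^n\frac{w-w_i}{w+w_i},\qquad w=e^{t/2},\quad w_i=e^{t_i/2}. \tag{3.3}$$
They are analytic and bounded by $1$ for $|\operatorname{Im}t|<\pi$. The Chebyshev–Markov function $R_B=\frac12(B+1/B)$ is even in $w$, so it is a rational function of $\lambda=-w^2$. It has denominator $\prod_i(\lambda+e^{t_i})$ and is bounded at infinity. For $\lambda\ge0$ we have $|B|=1$, and hence $-1\le R_B\le1$.

**Lemma 3.2.** *Suppose that, for each zero $t_i$ of $B$, the node $e^{t_i}$ has multiplicity at least $r/2$ times the multiplicity of that zero. Then for all real $t$ and $j+k\le r$,*
$$|\ln M^V_{jk}(e^t)-\ln M_{jk}(e^t)|\le4r\operatorname{artanh}|B(t)|.$$

**Proof.** By continuity we may assume $B(t)\ne0$. The function $u=(1-R_B(\lambda)/R_B(-\beta))^r$ belongs to $\mathcal R$. On $[0,\infty)$ it lies between $(1-\vartheta)^r$ and $(1+\vartheta)^r$, where $\vartheta=2|B(t)|/(1+B(t)^2)<1$. Since $(1+\vartheta)/(1-\vartheta)=\exp(4\operatorname{artanh}|B(t)|)$, the result follows from (3.2). □

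Repeating every node wastes a constant factor. To avoid this loss we need a derivative estimate.

**Lemma 3.3.** *Let $B^2\le Z\le1$ on a real interval of length at least $1/2$. Then on this interval*
$$|(B^2)^{(i)}|\le C_iZ\ln^{2i}(e/Z),$$
*where $C_i$ depends only on $i$.*

**Proof.** Fix $t_0$ in the interval. Let $P$ be the Taylor polynomial of $B^2$ at $t_0$ of degree $n=i+\lceil\ln(1/Z)\rceil$. Cauchy's estimates give $|B^2-P|\le e^{-n}\le Z$ for $|t-t_0|\le1$. So $|P|\le2Z$ on an interval of length $1/2$ containing $t_0$. Markov's inequality yields $|P^{(i)}(t_0)|\le2Z(4n^2)^i$. □

Let $\ell=\lceil r/2\rceil$. The *coarse nodes* are $ae^i$, $1\le i\le\lceil L\rceil+1$, each taken $\ell$ times.

**Lemma 3.4.** *Let $B^2\le Z\le1$ on $I$. Take one node for each zero of $B$, and add the coarse nodes. There is a constant $C_*$, depending only on $r$, such that if $\vartheta=C_*Z\ln^{2r}(e/Z)\le1/2$, then*
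$$|\ln M^V_{jk}-\ln M_{jk}|\le3\vartheta\quad\text{on }[a,b],\qquad j+k\le r.$$

**Proof.** By continuity, assume that $\beta\in[a,b]$ is not a node. Choose a coarse node $\beta'\in[e\beta,e^2\beta]$ and put $x=(\lambda+\beta)/(\lambda+\beta')$. Then $0<x\le1$ for $\lambda\ge0$. Near $\lambda=-\beta$ we have
$$\ln(-\lambda)=\ln\beta+\ln(1-x\beta'/\beta)-\ln(1-x),$$
and the derivatives of this expression at $x=0$ are bounded independently of $\beta$.

Let $P(x)$ be the Taylor polynomial of degree $r-1$, at $x=0$, of $1/R_{B^2}=2B^2/(1+B^4)$. By lemma 3.3 and the chain rule, the absolute values of its coefficients sum to at most $\vartheta$, for a suitable $C_*$. The function $u=1-R_{B^2}P(x)$ belongs to $\mathcal R$, vanishes to order at least $r$ at $-\beta$, and satisfies $|u-1|\le\vartheta$ on $[0,\infty)$. Now apply (3.2). □

## 4. Two model function algorithms

Let $K$ be the complete elliptic integral of the first kind, as a function of the modulus. Put $k'=\sqrt{1-1/\kappa}$ and
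$$\mu=\mu(\kappa)=\frac{\pi K(k')}{2K(\kappa^{-1/2})}.$$
Then $\frac12\ln\kappa<\mu<\frac12\ln16\kappa$, and $\mu\ge\pi/2$ for $\kappa\ge2$.

We use the classical solution of Zolotarev's problem [4, 8]. Every product (3.3) of degree $n$ satisfies
$$\max_IB^2\ge e^{-\pi^2n/\mu}. \tag{4.1}$$
For the *Zolotarev nodes* $e^{t_i}=b\operatorname{dn}^2\big((2i-1)K(k')/(2n);k'\big)$, $1\le i\le n$, one has
$$\max_IB^2\le Z_n:=4e^{-\pi^2n/\mu}. \tag{4.2}$$

### Model function algorithm I

Given $a$, $b$, $\varepsilon$ and a rule.

(1) Choose the least $n$ with $Z_n\le1$ and $C_*Z_n\ln^{2r}(e/Z_n)\le\varepsilon/(6\Lambda)$.

(2) Solve at the $n$ Zolotarev nodes and at the coarse nodes, and form the model (3.1).

(3) Return a global minimizer of $\Psi_V$ on $I$.

**Theorem 4.1.** *For every rule, algorithm I is correct and uses at most*
$$\frac{\mu}{\pi^2}\Big(\ln\frac1\varepsilon+C\ln\ln\frac1\varepsilon\Big)$$
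*solves.*

**Proof.** Lemma 3.4 gives $|\Psi_V-\Psi|\le\varepsilon/2$ on $I$, which proves correctness. By (4.2), the chosen $n$ is at most $\pi^{-2}\mu(\ln(1/\varepsilon)+2r\ln\ln(1/\varepsilon)+C)$. There are $\ell(\lceil L\rceil+1)\le C\mu$ coarse nodes. □

The nodes depend on the rule only through $r$ and $\Lambda$. One set of solves can therefore serve all the rules of table 1.

### 4.1. An adaptive algorithm

On a favourable problem, most of $I$ can be discarded after a few solves. The next algorithm combines elimination by lower bounds, as in Lipschitz optimization [1, 10], with a choice of nodes of Leja–Bagby type [2].

### Model function algorithm II

Given $a$, $b$, $\varepsilon$ and a rule, set $A_0=I$, $t_1=\ln b$ and $n=1$.

(1) Make $\ell$ solves at the node $e^{t_n}$. Let $\Psi_n$ be the function $\Psi_V$ for all the nodes used so far, and put
$$B_n(t)=\prod_{i=1}^n\tanh\frac{t-t_i}4,\qquad E_n(t)=4r\Lambda\operatorname{artanh}|B_n(t)|.$$

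(2) Set
$$A_n=\Big\{t\in A_{n-1}:\Psi_n(t)-E_n(t)\le\min_{A_{n-1}}(\Psi_n+E_n)\Big\},$$
and let $t_{n+1}$ maximize $E_n$ on $A_n$.

(3) If $4E_n(t_{n+1})\le\varepsilon$, STOP and return $t_{n+1}$. Otherwise increase $n$ by one and GOTO (1).

Its cost is governed by two quantities, which depend on the problem and which the algorithm does not need to know:
$$\mathcal I=\int_I\frac{dt}{1+D(t)},\qquad n_\varepsilon=\min\{\deg B:\ |B|\le D+\varepsilon\ \text{on }I\}. \tag{4.3}$$
The minimum is over products (3.3). It is at least $1$, and it is finite by (4.2). Integrals like $\mathcal I$ are familiar from [1, 10]. The number $n_\varepsilon$ measures how many nearly global minima there are and how flat they are.

**Lemma 4.2.** *Let $B$ have degree $n\geq1$, and let $x_1,\dots,x_{6n}$ be real points with $|B(x_i)|\le\eta$. Then for some $i$,*
$$\prod_{l<i}\Big|\tanh\frac{x_i-x_l}4\Big|\le\sqrt6\,\eta^{5/2}.$$

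**Proof.** We use the displacement argument of [4]. Put $w_i=e^{x_i/2}$ and $G_{il}=2\sqrt{w_iw_l}/(w_i+w_l)$. The matrix $G$ is positive semidefinite with trace $6n$. Cauchy's determinant formula gives
$$\det G=\prod_{l<i}\tanh^2\frac{x_i-x_l}4 .$$
Let $Q=\operatorname{diag}(B(x_i))$. Telescoping over the factors of $B$ with the identity
$$1-\frac{(w-v)(w'-v)}{(w+v)(w'+v)}=\frac{2v(w+w')}{(w+v)(w'+v)}$$
shows that $G-QGQ$ has rank at most $n$. The decreasingly ordered eigenvalues of $G$ thus satisfy $g_{n+l}\le\eta^2g_l$. Also $g_1\cdots g_n\le6^n$, by the inequality of arithmetic and geometric means. Hence
$$\det G\le\eta^{2n(1+2+3+4+5)}(g_1\cdots g_n)^6\le(6\eta^5)^{6n}.$$
The smallest of the $6n$ products in the statement is at most their geometric mean, which is $(\det G)^{1/(12n)}$. □

**Theorem 4.3.** *For every rule and every problem, algorithm II returns an $\varepsilon$-minimizer after at most*
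$$C\big(\mathcal I+n_\varepsilon\ln\ln(1/\varepsilon)\big)$$
*solves.*

**Proof.** Lemma 3.2 gives $|\Psi_n-\Psi|\le E_n$. By induction, the compact set $A_n$ contains every global minimizer $t^*$ of $\Psi$. For $t\in A_n$,
$$\Psi(t)-2E_n(t)\le\Psi_n(t^*)+E_n(t^*)\le\Psi(t^*)+2E_n(t^*).$$
Consequently
$$D\le4E_n(t_{n+1})\quad\text{on }A_n, \tag{4.4}$$
and any output is an $\varepsilon$-minimizer.

The numbers $\theta_n=|B_n(t_{n+1})|=\max_{A_n}|B_n|$ do not increase. Fix a small constant $c_0\le1/2$, to be specified below.

Consider first the steps with $\theta_n>c_0$. Every factor of $B_n$ has modulus less than $1$, so $t_{n+1}$ is at distance at least $4\operatorname{artanh}\theta_n$ from all earlier nodes. By (4.4), this distance is at least $c(1+D(t_{n+1}))$. As $D$ is Lipschitz, any two of these nodes satisfy
$$|t_i-t_l|\ge c'\big(1+\max\{D(t_i),D(t_l)\}\big).$$
The intervals with centres $t_i$ and radii $c'(1+D(t_i))/2$ therefore have disjoint interiors. If there are at least two of them, each has one half inside $I$ and contributes at least a positive constant to $\mathcal I$. So there are at most $C(1+\mathcal I)$ such steps.

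Now let $\theta_n\le c_0$, and suppose that the algorithm runs for $6n_\varepsilon$ more steps. Let $B$ attain the minimum in (4.3). Since the stopping test failed, (4.4) gives
$$|B|\le D+\varepsilon\le8E_n(t_{n+1})\le C_1\theta_n\quad\text{on }A_n,$$
with $C_1$ independent of $c_0$. The next $6n_\varepsilon$ nodes all lie in $A_n$. Lemma 4.2 and the monotonicity of $\theta_n$ yield
$$\theta_{n+6n_\varepsilon}\le\sqrt6\,(C_1\theta_n)^{5/2}\le\theta_n^2,$$
provided that $c_0$ is small enough. The stopping test is thus met after at most $C\ln\ln(1/\varepsilon)$ such blocks. Each step costs $\ell$ solves. □

**Corollary 4.4.** *Suppose that $D(t)\ge\omega\min\{(t-t^*)^2,|t-t^*|\}$ on $I$ for some $\omega>0$. Then algorithm II uses $O(\ln(2+L)+\ln\ln(1/\varepsilon))$ solves, with a constant depending only on $\omega$ and the rule.*

**Proof.** Integration gives $\mathcal I=O(\ln(2+L))$. The set $\{D<1\}$ lies within distance $\max(1,1/\omega)$ of $t^*$. Hence $|\tanh((t-t^*)/4)|^p\le D(t)$ on $I$ for an integer $p$ depending only on $\omega$. So $n_\varepsilon\le p$. □

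## 5. Optimality of the algorithms

We first show that arbitrary right-hand sides need reveal no more than the integrals of the functions in $\mathcal R$. The argument adapts Nemirovsky's resisting oracle [19].

**Lemma 5.1.** *Suppose that a correct method uses at most $N$ solves on every problem with spectral measure $\nu$. Then there is a list of $N+r$ nodes with the following property. If a finite positive measure $\tilde\nu$ with bounded support in $[0,\infty)$ agrees with $\nu$ on the corresponding space $\mathcal R$, then*
$$\min_I\Psi_{\tilde\nu}\ge\min_I\Psi_\nu-\varepsilon. \tag{5.1}$$

**Proof.** On $L^2(\nu)\oplus\ell^2$, define $T_\nu(g\oplus h)=\sqrt\lambda\,g\oplus0$ and $z_\nu=1\oplus0$. This problem has spectral measure $\nu$. After $i$ solves with parameters $\beta_1,\dots,\beta_i$, put $q_i=\prod_{l\le i}(\lambda+\beta_l)$ and
$$X_i=\{\sqrt\lambda P/q_i:\deg P<i\}\oplus0,\qquad Y_i=\{P/q_i:\deg P\le i\}\oplus\mathbb R^i .$$
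These subspaces increase with $i$. We construct isometries $U:X_i\to\ell^2$ and $U'\!:Y_i\to\ell^2$ while the method runs, beginning with any $U'$ on $Y_0$ and the data $z=U'z_\nu$.

When the method submits $(\beta_{i+1},y)$, extend $U'$ to the next unit vector of the second summand in such a way that $y$ lies in its range. Then $y=U'(P/q_i\oplus h)$ for some $P$ and $h$. The Tikhonov solution for $T_\nu$ with data $P/q_i\oplus h$ is $\sqrt\lambda P/q_{i+1}\oplus0$. It lies in $X_{i+1}$, and its image under $T_\nu$ lies in $Y_{i+1}$. Extend $U$ and $U'$ to these spaces, and answer with the images of these two vectors.

At any stage, $U$ and $U'$ extend to unitary maps, and all answers are those of the operator $U'T_\nu U^{-1}$. So the method stops after at most $N$ solves, with some output $\hat t$. Pad its list of parameters to length $N$, and append $r$ copies of $e^{\hat t}$.

All inner products in the first summands of $X_i$ and $Y_i$ are integrals of functions in $\mathcal R$. The same formulae therefore define isometries when $\nu$ is replaced by $\tilde\nu$, and the same run occurs for a problem with spectral measure $\tilde\nu$. The two measures have the same moments of order at most $r$ at $e^{\hat t}$. In particular $\tilde\nu$ is not concentrated at $0$, and $\Psi_{\tilde\nu}(\hat t)=\Psi_\nu(\hat t)$. Correctness for $\tilde\nu$ now gives (5.1). □

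### 5.1. The worst case

**Theorem 5.2.** *For a regular rule, suppose that a correct method uses at most $N$ solves on every problem. Then*
$$N\ge\frac\mu{\pi^2}\Big(\ln\frac1\varepsilon-C\ln\ln\frac1\varepsilon\Big).$$
*Hence the optimal worst-case number of solves is $\pi^{-2}\mu(\kappa)(\ln(1/\varepsilon)+O(\ln\ln(1/\varepsilon)))$, uniformly for $\kappa\ge2$.*

**Proof.** We take a problem for which $\Psi$ is almost constant, and then hide a dip from the method.

Let $d\nu=\lambda^{s-1}d\lambda$ on $[\alpha,A]$, where $0<\alpha\le a/10$ and $A\ge10b$. As $\alpha\to0$ and $A\to\infty$, condition (i) shows that $(\ln(M_{jk}/\beta^s))_{S}$ tends to $\mathbf x^0$ uniformly on $[a,b]$. We choose $\alpha$ and $A$ so that this vector stays well inside the neighbourhood in (iii), and so that $\Psi_\nu$ varies by at most $\varepsilon$ on $I$.

The function
$$w(\beta)=\sqrt{\frac{\beta+\alpha}{1+\beta/A}}$$
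maps the complement of the slit $[-A,-\alpha]$ in the Riemann sphere conformally onto the right half-plane. Put $\tau=2\ln w$. On $I$ we have $0.8\le d\tau/dt\le1$, and the higher derivatives are bounded by constants depending only on their order. In particular, $\tau(I)$ has length greater than $1/2$. The ratio $\tilde\kappa=w(b)^2/w(a)^2$ tends to $\kappa$ in the above limit. With $n=N+r+1$, we may thus also require
$$e^{-\pi^2n/\mu(\tilde\kappa)}\ge\tfrac12e^{-\pi^2n/\mu(\kappa)} .$$

Take the nodes $\beta_1,\dots,\beta_{N+r}$ of lemma 5.1, set $\beta_n=\infty$, and let
$$B=\prod_{i=1}^n\frac{w-w(\beta_i)}{w+w(\beta_i)} .$$
This is a product (3.3) in the variable $\tau$. Let $B^2$ attain its maximum $Z$ over $[a,b]$ at $\beta_0$. By (4.1),
$$Z\ge\tfrac12e^{-\pi^2n/\mu(\kappa)}. \tag{5.2}$$

Fix an integer $p\ge\max(1,2|s-1|)$ and put $v=w/w(\beta_0)$. For a real polynomial $Q$ of degree less than $r$, define
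$$\Delta(\beta)=\beta_0^{s-1}B^2\,\frac{v^p}{(1+v)^{2p}}\,Q\Big(\frac{v-1}{v+1}\Big).$$
This function is bounded and analytic off the slit, real for $\beta>0$, and $O(\beta^{-2})$ at infinity. Cauchy's formula gives
$$\Delta(\beta)=\int_\alpha^A\frac{d\sigma(\lambda)}{\lambda+\beta},$$
where $\sigma$ has a real density of modulus at most $|\Delta(-\lambda+i0)|/\pi$. The zeros of $B^2$, including the one at infinity, show that $\sigma$ annihilates $\mathcal R$.

On the slit, $|B|=1$ and $v$ is imaginary. There $|v|^2\le2\lambda/\beta_0$ if $\lambda\le\beta_0$, and $|v|^2\ge\lambda/(2\beta_0)$ if $\lambda\ge\beta_0$. By the choice of $p$,
$$|\sigma|\le C\|Q\|\,\nu,$$
where $\|Q\|$ is the sum of the absolute values of the coefficients. Thus $\tilde\nu=\nu+\sigma$ satisfies the hypotheses of lemma 5.1 whenever $\|Q\|\le c$.

The function $B^2/Z$ equals $1$ at $\beta_0$. By lemma 3.3, its $i$th derivative in $\tau$ at that point is $O(\ln^{2i}(e/Z))$, and the same then holds for its reciprocal. Taking $Q$ to be a Taylor polynomial, we can therefore prescribe the $r$ numbers
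$$\beta_0^{-s}\int\Big(\frac{\beta_0}{\lambda+\beta_0}\Big)^id\sigma=\frac{(-1)^{i-1}}{(i-1)!}\,\beta_0^{i-s}\Delta^{(i-1)}(\beta_0),\qquad1\le i\le r,$$
arbitrarily in $[-\rho,\rho]$, where $\rho=cZ/\ln^{2r}(e/Z)$, while keeping $\|Q\|$ as small as required.

By (i) and (ii), we can then change the numbers $M_{jk}(\beta_0)/\beta_0^s$, $(j,k)\in S$, independently by any amounts up to $c\rho$. By (iii), some such change gives $\Psi_{\tilde\nu}(\ln\beta_0)\le\Psi_\nu(\ln\beta_0)-c\rho$. Since $\Psi_\nu$ varies by at most $\varepsilon$, (5.1) forces $c\rho\le2\varepsilon$.

It follows that $Z\le C\varepsilon\ln^{2r}(e/\varepsilon)$. Combining this with (5.2) and $\mu\ge\pi/2$ proves the lower bound. The matching upper bound is theorem 4.1. □

### 5.2. Individual problems

The preceding proof needs a spectral measure with a density, whereas a compact operator has a discrete one. The next theorem covers every measure. Its proof splits $\nu$ into two halves that the method cannot tell apart. The tool is the theorem of Hobby and Rice [12], whose use for lower bounds is classical in the theory of widths [20]:

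*For any $d$ real integrable functions on $[0,1]$, there is a step function with values $\pm1$ and at most $d$ sign changes that is orthogonal to all of them.*

**Theorem 5.3.** *Consider a one-moment rule and any problem $(T,z)$. Suppose that some correct method uses at most $N$ solves on every problem with the same function $F$. Then*
$$n_\varepsilon\le C(N+1),\qquad \mathcal I\le C(N+1)\ln(2+L). \tag{5.3}$$
*Consequently, on $(T,z)$ algorithm II uses at most*
$$C(N+1)\big(\ln(2+L)+\ln\ln(1/\varepsilon)\big)$$
*solves. The constant depends only on the rule.*

If the competing method bases its decisions only on $\|z\|$ and on values of $F$ and its derivatives, it behaves identically on all these problems. Then $N$ is simply its cost on $(T,z)$.

**Proof.** By theorem 4.3 it suffices to prove (5.3). Let $r=j+k$. For a signed measure $\tau$, write
$$\psi_\tau(t)=e^{(k-s)t}\int\frac{\lambda^j}{(\lambda+e^t)^r}\,d\tau(\lambda),\qquad \psi=\psi_\nu=e^\Psi .$$
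Take the space $\mathcal R$ of lemma 5.1, which has dimension $d=2(N+r)+1$. Property (5.1) is unchanged when both measures are multiplied by a positive constant. We may therefore assume that $\min_I\psi=1$, so that $D=\ln\psi$.

*Step 1: splitting the measure.* The measure $\nu$ is the image of a multiple of Lebesgue measure on $[0,1]$ under a nondecreasing map. Apply the Hobby–Rice theorem to a basis of $\mathcal R$ composed with this map. We obtain positive measures $\nu^\pm$ with $\nu=\nu^++\nu^-$, such that $\sigma=\nu^+-\nu^-$ annihilates $\mathcal R$.

Let $\xi_i$ be the images of the sign changes, listed with repetitions. There are at most $d$ of them. For the appropriate sign, $P(\lambda)=\pm\prod_i(\lambda-\xi_i)$ is nonnegative $\nu^+$-almost everywhere and nonpositive $\nu^-$-almost everywhere. Hence
$$P\sigma=|P|\nu. \tag{5.4}$$

Both measures $2\nu^\pm=\nu\pm\sigma$ agree with $\nu$ on $\mathcal R$. So (5.1) gives
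$$2\psi_{\nu^\pm}\ge e^{-\varepsilon},\qquad|\psi_\sigma|\le\psi-1+\varepsilon\qquad\text{on }I. \tag{5.5}$$

*Step 2: growth between the sign changes.* The points $\ln\xi_i$ with $\xi_i>0$ divide the real line into at most $d+1$ open intervals. Let $J$ be one that meets $I$. One of the measures $\nu^\pm$, say $\nu^+$, has no mass where $\ln\lambda\in J$.

Up to a factor $2^r$, the integrand of (2.2) equals $(\lambda/\beta)^j$ for $\lambda\le\beta$ and $(\beta/\lambda)^k$ for $\lambda\ge\beta$. On $J$, therefore, $\psi_{\nu^+}$ is within constant factors of
$$g(t)=\max\{a_1e^{-(j+s)t},\,a_2e^{(k-s)t}\}$$
for some $a_1,a_2\ge0$. Let $t_J$ minimize $g$ on $\bar J\cap I$. The function $\ln g$ is convex, and its slopes have modulus at least $\min(j+s,k-s)>0$. Moreover $g(t_J)\ge c$ by (5.5), and $\psi\ge\psi_{\nu^+}$. It follows that
$$D(t)\ge c|t-t_J|-C\qquad\text{on }\bar J\cap I. \tag{5.6}$$
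As $D\ge0$, each $J$ contributes at most $C\ln(2+L)$ to $\mathcal I$. This proves the second inequality in (5.3).

Now divide $I$ into closed intervals $W$ with lengths between $1/4$ and $1/2$. Call $W$ *low* if it meets $\{D\le1\}$. By (5.6) there are at most $C(d+1)$ low intervals. Let $d_W$ be one plus the number of indices $i$ with $\ln\xi_i\in W$. Then
$$\sum_{W\ \mathrm{low}}d_W\le C(N+1). \tag{5.7}$$

*Step 3: flatness forces sign changes.* We claim that every low interval satisfies
$$\eta_W:=\varepsilon+\max_W(\psi-1)\ge e^{-Cd_W}. \tag{5.8}$$
We may assume $\eta_W\le1$. After rescaling $\lambda$, $\beta$ and the measures, we may also assume that $W$ has midpoint $0$.

Let $\nu_0$ be the multiple of $\lambda^{s-1}d\lambda$ on $(0,\infty)$ for which $\psi_{\nu_0}\equiv1$. For a measure $\tau$, let $\hat\tau$ be the image of $\lambda^j(1+\lambda)^{-r}d\tau$ under $x=1/(1+\lambda)$. With $\zeta=e^t-1$ we have
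$$e^{(s-k)t}\psi_\tau(t)=\int_{[0,1]}(1+\zeta x)^{-r}\,d\hat\tau(x).$$

Take $\tau=\sigma$ or $\tau=\nu-\nu_0$. In both cases $\hat\tau$ has total variation at most $C$, so the right-hand side is analytic and bounded by $C$ for $|\zeta|\le1/2$. By (5.5) and the definition of $\eta_W$, its modulus is at most $C\eta_W$ on the segment $[-1/10,1/10]$. The two-constants theorem then bounds it by $C\eta_W^c$ for $|\zeta|\le1/4$. Comparing Taylor coefficients gives
$$\Big|\int x^i\,d\hat\tau\Big|\le C4^i\eta_W^c,\qquad i\ge0. \tag{5.9}$$

The set $\{\lambda:\ln\lambda\in W\}$ corresponds to an interval $\hat W$ of values of $x$. It contains $[\frac12-h,\frac12+h]$ for $h=1/40$. For a positive integer $p$, to be chosen below, put
$$Q(x)=\pm\big(1-(x-\tfrac12)^2\big)^{pd_W}\prod_{\ln\xi_i\in W}\Big(x-\frac1{1+\xi_i}\Big).$$
By (5.4), the sign can be chosen so that $Q\hat\sigma=|Q|\hat\nu$ on $\hat W$. We have $|Q|\le1$ on $[0,1]$, and $|Q|\le(1-h^2)^{pd_W}$ on $[0,1]\setminus\hat W$. Thus
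$$\int Q^2d\hat\nu\le\int|Q|\,d\hat\nu\le\int Q\,d\hat\sigma+C(1-h^2)^{pd_W}.$$
Both $Q$ and $Q^2$ have degree at most $Cpd_W$, and the absolute values of their coefficients sum to at most $e^{Cpd_W}$. Applying (5.9) to them gives
$$\int Q^2d\hat\nu_0\le C(1-h^2)^{pd_W}+e^{Cpd_W}\eta_W^c . \tag{5.10}$$

For a lower bound, restrict the integral to $|x-\frac12|\le h/2$, where the density of $\hat\nu_0$ is bounded below. By the extremal property of the Legendre polynomials, a monic polynomial of degree $d_W-1$ has squared $L^2$ norm at least $c^{d_W}$ on this interval. Since $(1-h^2/4)^2\ge1-h^2/2$, we obtain
$$\int Q^2d\hat\nu_0\ge c^{d_W}(1-h^2/2)^{pd_W}. \tag{5.11}$$
None of these constants depends on $p$. Fix $p$, depending only on the rule, so large that the first term on the right of (5.10) is at most half the right-hand side of (5.11) for all $d_W\ge1$. Then (5.8) follows.

*Step 4: construction of a Blaschke product.* For each low interval $W$, we construct a product (3.3) of degree at most $Cd_W$ whose modulus is at most $D+\varepsilon$ on $W$. A factor with its zero at the midpoint of $W$ has modulus less than $1/e$ on $W$. If $\varepsilon\ge\eta_W/2$, then (5.8) shows that $Cd_W$ such factors suffice.

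Otherwise, $u=\psi-1$ satisfies $u(t_0)\ge\frac12e^{-Cd_W}$ at some $t_0\in W$. For $|\operatorname{Im}t|\le2$ and $\lambda\ge0$ we have $|\lambda+e^t|\ge(\lambda+|e^t|)\cos1$. Together with (2.3), this shows that $u$ is analytic and bounded by $C$ on the disc $|t-t_0|\le2$. By Jensen's formula, $u$ has at most $Cd_W$ zeros $\zeta_i$ in $|t-t_0|\le1$.

By the maximum principle, the quotient $u/\prod_i(t-\zeta_i)$ is bounded by $C$ on the larger disc. It has no zeros in the smaller disc, and its modulus at $t_0$ is at least $u(t_0)$. Harnack's inequality for its logarithm gives, for $t\in W$,
$$u(t)\ge e^{-Cd_W}\prod_i|t-\zeta_i|\ge e^{-Cd_W}\prod_i\Big|\tanh\frac{t-\operatorname{Re}\zeta_i}4\Big| .$$
On a low interval, $u=e^D-1\le CD$. So the zeros $\operatorname{Re}\zeta_i$, together with $Cd_W$ zeros at the midpoint, give the required product.

Let $B$ be the product of all these factors over the low intervals. Then $|B|\le D+\varepsilon$ on each low interval, and $|B|\le1<D$ on the rest of $I$. By (5.7), its degree is at most $C(N+1)$. This proves the first inequality in (5.3). □

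## 6. Examples and remarks

**Example 1.** Let the parameter range cover ten decades, so that $\kappa=10^{10}$ and $\mu<12.9$. Ten Zolotarev nodes give $Z_{10}<1.91\times10^{-3}$. Lemma 3.2, with $r=1$ and $B^2$ in place of $B$, yields $|\ln(m/F)|\le4\operatorname{artanh}Z_{10}$. Thus ten solves determine $F$ to within $0.8\%$ over the whole range, for every operator and all data. For $F$ itself, bounds of this kind are known from the rational interpolation of Markov functions [3].

**Example 2.** Suppose that the Morozov equation $M_{02}(\beta)=\delta^2$ has a root in $[a,b]$. By (2.3), bisection in $t$ satisfies it to relative accuracy $\varepsilon$ after $\log_2(L/\varepsilon)+O(1)$ solves. For a fixed, sufficiently small $\varepsilon$, theorem 5.2 shows that each rule in table 1 needs a number proportional to $L$ in the worst case. As $L$ grows, these rules are therefore exponentially more expensive than the discrepancy principle. Corollary 4.4 describes problems on which this gap disappears.

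The operator used in theorem 5.2 has $\|T\|^2$ large compared with $b$, and an a priori bound on $\|T\|$ may change the leading constant. Theorem 5.3 holds for every given operator, but only for one-moment rules, and we have not shown that its doubly logarithmic factor is necessary. Inexact solves, randomized methods and rules that involve traces, such as generalized cross-validation, are not covered.

## References

[1] Bachoc F, Cesari T and Gerchinovitz S 2021 Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates *Adv. Neural Inf. Process. Syst.* **34**

[2] Bagby T 1969 On interpolation by rational functions *Duke Math. J.* **36** 95–104

[3] Beckermann B, Bisch J and Luce R 2022 On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices *Numer. Algorithms* **91** 109–44

[4] Beckermann B and Townsend A 2017 On the singular values of matrices with displacement structure *SIAM J. Matrix Anal. Appl.* **38** 1227–48

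[5] Calvetti D, Hansen P C and Reichel L 2002 L-curve curvature bounds via Lanczos bidiagonalization *Electron. Trans. Numer. Anal.* **14** 20–35

[6] Druskin V, Knizhnerman L and Zaslavsky M 2009 Solution of large scale evolutionary problems using rational Krylov subspaces with optimized shifts *SIAM J. Sci. Comput.* **31** 3760–80

[7] Engl H W, Hanke M and Neubauer A 1996 *Regularization of Inverse Problems* (Dordrecht: Kluwer)

[8] Gončar A A 1969 Zolotarev problems connected with rational functions *Math. USSR-Sb.* **7** 623–35

[9] Hanke M and Raus T 1996 A general heuristic for choosing the regularization parameter in ill-posed problems *SIAM J. Sci. Comput.* **17** 956–72

[10] Hansen P, Jaumard B and Lu S-H 1991 On the number of iterations of Piyavskii's global optimization algorithm *Math. Oper. Res.* **16** 334–50

[11] Hansen P C and O'Leary D P 1993 The use of the L-curve in the regularization of discrete ill-posed problems *SIAM J. Sci. Comput.* **14** 1487–503

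[12] Hobby C R and Rice J R 1965 A moment problem in $L_1$ approximation *Proc. Am. Math. Soc.* **16** 665–70

[13] Ito K and Kunisch K 1992 On the choice of the regularization parameter in nonlinear inverse problems *SIAM J. Optim.* **2** 376–404

[14] Ito K and Takeuchi T 2009 The minimum value function for the Tikhonov regularization and its applications *Preprint* arXiv:0910.4351

[15] Kindermann S and Raik K 2019 A simplified L-curve method as error estimator *Preprint* arXiv:1908.10140

[16] Kunisch K and Zou J 1998 Iterative choices of regularization parameters in linear inverse problems *Inverse Problems* **14** 1247–64

[17] Lu S and Mathé P 2013 Heuristic parameter selection based on functional minimization: optimality and model function approach *Math. Comput.* **82** 1609–30

[18] Maday Y, Patera A T and Turinici G 2002 A priori convergence theory for reduced-basis approximations of single-parameter elliptic partial differential equations *J. Sci. Comput.* **17** 437–46

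[19] Nemirovsky A S 1992 Information-based complexity of linear operator equations *J. Complexity* **8** 153–75

[20] Pinkus A 1985 *n-Widths in Approximation Theory* (Berlin: Springer)

[21] Raus T and Hämarik U 2018 Q-curve and area rules for choosing heuristic parameter in Tikhonov regularization *Preprint* arXiv:1809.02061

[22] Regińska T 1996 A regularization parameter in discrete ill-posed problems *SIAM J. Sci. Comput.* **17** 740–9

[23] Xie J and Zou J 2002 An improved model function method for choosing regularization parameters in linear inverse problems *Inverse Problems* **18** 631–43
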